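\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ind}[1]{\mathbb{I}_{[#1]}}
\newcommand{\ph}{\mathfrak{h}}
\newcommand{\pb}{\mathfrak{b}}
\newcommand{\pt}{\mathfrak{t}}
\newcommand{\pw}{\mathfrak{w}}
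\newcommand{\pa}{\mathfrak{a}}
\newcommand{\mle}{\widehat\theta}
\newcommand{\tstar}{\theta_\star}
\newcommand{\loc}{\vartheta^{(n)}}
\newcommand{\pot}{\mathcal{U}^{(n)}}
\newcommand{\Js}{\mathcal{J}_\star}
\newcommand{\Is}{\mathcal{I}_\star}
\newcommand{\Jn}{\widehat{\mathcal{J}}^{(n)}}
\newcommand{\In}{\widehat{\mathcal{I}}^{(n)}}
\newcommand{\ball}{\mathcal{B}^{(n)}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\pto}{\stackrel{\mathrm{p}}{\to}}
\newcommand{\distto}{\rightsquigarrow}

\title{A Short Proof of the Large-Sample Scaling Limit of\\ Stochastic Gradient Algorithms via Frozen Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negrea, Yang, Feng, Roy and Huggins showed that the rescaled paths of preconditioned stochastic gradient algorithms converge to an Ornstein--Uhlenbeck process when the step size shrinks as the dataset grows.
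We give a short proof of their theorem.
The parallelogram law shows that the gradient noise can be frozen at the population parameter, after which the algorithm is a fixed linear transform of a random walk, up to a negligible remainder.
The only functional limit theorem required is the invariance principle for independent summands.
One argument covers all tuning regimes and both subsampling schemes, and it shows that two of the five original assumptions are not needed for the convergence of paths.
\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic gradient algorithms descend from the method of \citet{robbins1951}.
They are now used on large datasets both for optimization, as in stochastic gradient descent (SGD), and for sampling, as in stochastic gradient Langevin dynamics \citep[SGLD;][]{welling2011}.
With a fixed step size the iterates keep fluctuating around the estimator, and tuning the algorithm amounts to choosing the size, shape and speed of these fluctuations.

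\citet{negrea2022} describe the fluctuations in the large-sample limit.
Their main theorem says that, conditionally on the data, the rescaled iterates converge to an explicit Ornstein--Uhlenbeck process.
Their proof expands the generator of the algorithm into nine terms and a third-order remainder, and controls it uniformly over $\RR^d$.
It treats separately the regimes in which each term survives and the two ways of drawing batches, and then appeals to the convergence theory for Feller semigroups \citep{ethier1986}.
The remainder and the uniformity require higher moments of the score, global bounds on the Hessian and an upper bound on the step size.

We prove the same theorem by comparing paths.
In the mini-batch noise, we replace the score at the current iterate by a truncation of the score at the population parameter.
Given the data, the noise then has independent and identically distributed (i.i.d.)\ increments, and the linear equation that it drives has an explicit solution.
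Two error terms are left, one from linearizing the drift and one from the replacement.
The key observation, Lemma~\ref{lem:freeze}, is that the second needs no Lipschitz condition.
The assumed convergence of the empirical Fisher information says that the \emph{norms} of the scores converge in the empirical $L^2$ space, and together with pointwise continuity this forces their \emph{distances} to vanish.
The complete proof of the scaling limit is in Appendices~\ref{sec:data}--\ref{sec:remainder}.

\subsection{Implications for sampling}

The proof does not use Assumptions~2 and~3 of \citet{negrea2022}.
We illustrate the gain with two settings from their experiments.

\begin{example}
At the statistical scaling $\sqrt n$, with step size of order $n^{-\ph}$, their Assumption~2 requires $\ph>3/4$, and at $\ph=1$ it requires more than six moments of the score.
It therefore excludes the tuning with step size of order $n^{-1/2}$ and batch size of order $n^{1/2}$ in their second experiment.
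Theorem~\ref{thm:main} allows every $\ph>0$ and needs two moments.
\end{example}

\begin{example}
Their third experiment is a Poisson regression.
The Hessian of this log-likelihood is unbounded in the parameter, so their Assumption~3 fails unless the parameter is constrained.
If the covariates are bounded, the response has finite variance and the estimator is consistent, then the assumptions of Section~\ref{sec:assumptions} hold on $\RR^d$, by the uniform law of large numbers near the limiting parameter.
\end{example}

\subsection{Implications for the analysis of stochastic optimization}

For a fixed objective, Ornstein--Uhlenbeck limits are classical \citep{kushner1981,pflug1986,kushner2003}.
A standard route is through the martingale functional central limit theorem, followed recently by \citet{zantedeschi2026} for fresh samples and a fixed batch size.
That route requires control of conditional covariances and large jumps along the trajectory, whereas our limit theorem is applied to a random walk that does not involve the iterates.
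In the large-sample setting, \citet{wang2025} obtain error bounds by a functional version of Stein's method, in one dimension and under further curvature, smoothness and moment conditions.

Comparison with a linear recursion driven by the noise at the optimum is an old idea \citep[e.g.,][]{polyak1992}.
The argument closest to ours is that of \citet{keslin2026}.
They split SGD into such a recursion, a nonlinear error and a martingale error, and apply Donsker's theorem to the noise.
They work with fresh samples from a fixed, strongly convex objective whose stochastic gradients are Lipschitz in mean square.
The theorem considered here assumes no convexity, and its objective is random and changes with $n$.
We use the same kind of splitting, with Lemma~\ref{lem:freeze} in place of the Lipschitz condition and one stopping time in place of moment bounds on the iterates.

Two further devices are borrowed.
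Passing a weak limit through the solution map of an integral equation is standard in queueing theory \citep{pang2007}.
Lemma~\ref{lem:freeze} is an empirical and uniform version of the Riesz--Scheff\'e lemma \citep[Proposition~2.29]{vaart1998}.

\subsection{Notation}

We use $\norm{\cdot}$ for Euclidean and operator norms, and $a^{\otimes2}=aa^\top$.
The space $\DD$ of c\`adl\`ag paths $z:\RR_+\to\RR^d$ carries the Skorohod topology, and $\norm{z}_T=\sup_{t\le T}\norm{z_t}$.
The empirical mean of a function $f$ over the data is $P_nf=n^{-1}\sum_{i\le n}f(X_i)$.
Convergence in distribution is denoted by $\distto$.
We say that $Z_n\distto Z$ \emph{in probability} if the Prokhorov distance between the conditional law of $Z_n$ given the data and the law of $Z$ tends to zero in probability.

\section{Stochastic Gradient Optimization and Sampling}\label{sec:setup}

The data $X_1,X_2,\dots$ are i.i.d.
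A log-likelihood or negative loss $\ell$ and a regularizer $r$ define the potential $\pot(\theta)=r(\theta)+\sum_{i\le n}\ell(\theta;X_i)$ on $\RR^d$.
We write $g_\theta=\nabla\ell(\theta;\cdot)$ for the score.
The meta-algorithm of \citet{negrea2022} is
\begin{equation}\label{eq:update}
\theta_{k+1}=\theta_k+\frac{h\Gamma}{2}\bigg\{\frac1n\nabla r(\theta_k)+\frac1b\sum_{j=1}^b g_{\theta_k}(X_{I_k(j)})\bigg\}+\sqrt{\frac{h\Lambda}{\beta}}\;\xi_k,\qquad k\ge0 .
\end{equation}
Here $\Gamma$ is any $d\times d$ matrix, $\Lambda$ is positive semi-definite, and $\xi_k$ is a standard Gaussian vector.
The batch $I_k$ is a uniform sample of size $b$ from $\{1,\dots,n\}$, with or without replacement.
All the $I_k$ and $\xi_k$ are mutually independent, and independent of the data and $\theta_0$.

The step size, batch size and inverse temperature are
\[
h=c_hn^{-\ph},\qquad b=\floor{c_bn^{\pb}},\qquad \beta=c_\beta n^{\pt},
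\]
with $\ph>0$, $\pb\ge0$ and positive constants; $c_\beta=\infty$ gives SGD.
When $\pb=0$ we take $c_b$ to be an integer, so that it equals the batch size.
Sampling without replacement requires $b\le n$.
We set $\overline{c_b}=1-c_b$ if $\pb=1$ and sampling is without replacement, and $\overline{c_b}=1$ otherwise.
Dependence on $n$ is usually left implicit.

\section{Stochastic gradient algorithms and their scaling limits}\label{sec:main}

\subsection{Scaling limit of the meta-algorithm}

For $w=n^{\pw}$ and $\alpha=n^{\pa}$ with $\pw,\pa>0$, consider the rescaled process
\[
\loc_t=w\,(\theta_{\floor{\alpha t}}-\mle\,).
\]
The centre $\mle=\mle^{(n)}$ is a function of the data, and we assume throughout that
\begin{equation}\label{eq:centre}
\text{either}\quad\nabla\pot(\mle)=0,\qquad\text{or}\quad P_ng_{\mle}=0\ \text{ and }\ \pw<1 .
\end{equation}
\citet{negrea2022} use the first convention in their main text and the second in their Theorem~2.
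The following result contains their Theorem~1.
The assumptions and the information matrices $\Is$ and $\Js$ are given in Section~\ref{sec:assumptions}.

\begin{theorem}[Ornstein--Uhlenbeck limit]\label{thm:main}
Let $\pa=\ph$ and $\pw=\min\{\pb+\ph,\pt\}/2>0$.
Suppose that Assumptions~\ref{ass:reg}--\ref{ass:I} hold, that $\mle\pto\tstar$, and that $\loc_0\distto\vartheta_0$ in probability.
Then $\loc\distto\vartheta$ in $\DD$ in probability, where
\begin{equation}\label{eq:OU}
\mathrm d\vartheta_t=-\tfrac12B\vartheta_t\,\mathrm dt+\sqrt A\,\mathrm dW_t ,
\end{equation}
$W$ is a standard Brownian motion independent of $\vartheta_0$, and
\[
B=c_h\Gamma\Js,\qquad
A=\ind{\pb+\ph\le\pt}\,\frac{c_h^2\,\overline{c_b}}{4c_b}\,\Gamma\Is\Gamma^\top+\ind{\pt\le\pb+\ph}\,\frac{c_h}{c_\beta}\,\Lambda .
\]
\end{theorem}

\begin{remark}[Other scalings]
The appendix of \citet{negrea2022} states a fuller version, which allows other spatial scalings and adds strong convergence of the transition operators.
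We prove that version too, as Theorem~\ref{thm:full}.
\end{remark}

\begin{remark}[Initial condition]
The hypothesis on $\loc_0$ is conditional on the data.
This is how the original proof uses it, and it is necessary, being the conclusion at time zero.
If $\loc_0$ converges only unconditionally, then the paths converge unconditionally; see Appendix~\ref{sec:extensions}.
\end{remark}

\subsection{Discussion of assumptions}\label{sec:assumptions}

The matrices $\Is=\EE\,g_{\tstar}(X_1)^{\otimes2}$ and $\Js=-\EE\,\nabla^2\ell(\tstar;X_1)$ are assumed to exist and be finite.
Their empirical versions are $\In(\theta)=P_ng_\theta^{\otimes2}$ and $\Jn(\theta)=-P_n\nabla^2\ell(\theta;\cdot)$.
Let $\ball(R)$ be the closed ball of radius $R/w$ around $\mle$.

\begin{assumption}\label{ass:reg}
The map $\nabla r$ is Lipschitz with constant $L_0$, and $\ell$ is twice continuously differentiable in $\theta$.
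\end{assumption}

\begin{assumption}\label{ass:J}
For every $R>0$, $\sup_{\theta\in\ball(R)}\norm{\Jn(\theta)-\Js}\pto0$.
\end{assumption}

\begin{assumption}\label{ass:I}
For every $R>0$, $\sup_{\theta\in\ball(R)}\norm{\In(\theta)-\Is}\pto0$.
\end{assumption}

Assumption~\ref{ass:reg} is Assumption~1 of \citet{negrea2022}.
Assumptions~\ref{ass:J} and~\ref{ass:I} follow at once from their Assumptions~4 and~5, which ask for the same convergence along some radii $R_n\to\infty$.

\section{Discussion}

The proof separates the two sources of randomness.
The data enter through three limits in probability, and the algorithm's own randomness enters through one random walk and one small martingale.
The tuning regimes and sampling schemes affect only the values of three constants, so no case analysis is needed.
Because the argument is local, it also covers constrained parameter spaces (Appendix~\ref{sec:extensions}).
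Like the original, it gives no rate of convergence.
A rate would require a quantitative form of Lemma~\ref{lem:freeze}, and hence stronger assumptions, such as those of \citet{wang2025}.

\appendix

\section{Additional Definitions and Technical Results}\label{sec:tools}

We record three classical facts.

\paragraph{Batch means.}
Fix the data and let $D_kf=b^{-1}\sum_{j\le b}f(X_{I_k(j)})-P_nf$ for an $\RR^d$-valued function $f$.
Put $\kappa=1$ for sampling with replacement and $\kappa=(n-b)/(n-1)$ for sampling without replacement, so that $\kappa\le1$ and $\kappa\to\overline{c_b}$.
Then
\begin{equation}\label{eq:batch}
\EE D_kf=0,\qquad
\Cov(D_kf)=\frac\kappa b\big\{P_nf^{\otimes2}-(P_nf)^{\otimes2}\big\},\qquad
\EE\norm{D_kf}^4\le\frac{16d^2K^4}{b^2}\ \text{ if }\norm f\le K .
\end{equation}
The first two are the usual formulas for a sample mean.
The third follows by integrating Hoeffding's bound $2\exp\{-bs^2/(2K^2)\}$ on the probability that a coordinate of $D_kf$ exceeds $s$ in absolute value.
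That bound holds for both schemes \citep[Theorems~2 and~4]{hoeffding1963}.

\paragraph{Random walks.}
We use Donsker's theorem in its form for triangular arrays.

\begin{proposition}[Invariance principle]\label{prop:donsker}
Let $\alpha\to\infty$, and for each $n$ let $\zeta_0,\zeta_1,\dots$ be i.i.d.\ centred random vectors in $\RR^d$.
If $\alpha\Cov(\zeta_0)\to A$ and $\alpha\,\EE\norm{\zeta_0}^4\to0$, then $\big(\sum_{k<\floor{\alpha t}}\zeta_k\big)_{t\ge0}\distto\sqrt A\,W$ in $\DD$.
\end{proposition}

The scalar case is due to \citet{prokhorov1956}, under the weaker Lindeberg condition.
For vectors, the scalar case gives tightness, and Lyapunov's central limit theorem identifies the finite-dimensional distributions.

\paragraph{Linear equations.}
For $z\in\DD$, the equation $y_t=z_t-\frac12\int_0^tBy_s\,\mathrm ds$ has a unique solution $y=\Phi(z)$ in $\DD$.
By variation of constants,
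\begin{equation}\label{eq:Phi}
\Phi(z)_t=z_t-\frac12\int_0^tBe^{-(t-s)B/2}z_s\,\mathrm ds,
\qquad\text{so that}\qquad
\norm{\Phi(z)}_T\le e^{T\norm B/2}\norm z_T .
\end{equation}
The map $\Phi$ is linear and measurable.
It is continuous on $\DD$ at every continuous path, because Skorohod convergence to such a path is locally uniform convergence.
The solution of \eqref{eq:OU} is $\Phi(\vartheta_0+\sqrt A\,W)$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We prove the following statement, which contains Theorem~2 of \citet{negrea2022}.
A subscript $y$ on $\PP$ or $\EE$ means that the process starts at $y$ and that the data are held fixed.

\begin{theorem}[General scalings]\label{thm:full}
Let $\pw>0$ and $\pa=\min\{\ph,\ \ph+\pt-2\pw,\ 2\ph+\pb-2\pw\}>0$.
Let $\vartheta$ solve \eqref{eq:OU} with $B=c_{\mathtt d}\Gamma\Js$ and $A=c_{\mathtt{mb}}\Gamma\Is\Gamma^\top+c_{\mathtt g}\Lambda$, where
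\[
c_{\mathtt d}=c_h\ind{\pa=\ph},\qquad
c_{\mathtt g}=\frac{c_h}{c_\beta}\ind{\pa=\ph+\pt-2\pw},\qquad
c_{\mathtt{mb}}=\frac{c_h^2\,\overline{c_b}}{4c_b}\ind{\pa=2\ph+\pb-2\pw}.
\]
Suppose that Assumptions~\ref{ass:reg}--\ref{ass:I} hold and that $\mle\pto\tstar$.
\begin{enumerate}
\item If $\loc_0\distto\vartheta_0$ in probability, then $\loc\distto\vartheta$ in $\DD$ in probability.
\item Suppose that $L(X_1)=\sup_\theta\norm{\nabla^2\ell(\theta;X_1)}$ has a finite moment of some order $p>1/\ph$.
Then every subsequence has a further subsequence along which, almost surely,
\[
\sup_{y\in\RR^d}\big|\EE_yf(\loc_t)-\EE_yf(\vartheta_t)\big|\to0
\]
for all $t>0$ and all continuous $f$ that vanish at infinity.
\end{enumerate}
\end{theorem}

Taking $\pw=\min\{\pb+\ph,\pt\}/2$ gives $\pa=\ph$, and Part~1 becomes Theorem~\ref{thm:main}.
The moment condition in Part~2 follows from Assumptions~2 and~3 of \citet{negrea2022}.
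These provide a moment of $L(X_1)$ of order $p_3>0$, where $1/p_3=\ph+q_3-\pw-\pa/3$ and $q_3<\pw$, so that $p_3>1/\ph$.

The proof of Part~1 has three stages.
Appendix~\ref{sec:data} deals with the data, Appendix~\ref{sec:walk} finds the limit of the linearized algorithm, and Appendix~\ref{sec:remainder} shows that the remainder is negligible.
Besides \eqref{eq:centre} and $\alpha,w\to\infty$, the only facts about the tuning that we use are
\begin{equation}\label{eq:tuning}
\alpha h\to c_{\mathtt d},\qquad
\frac{\alpha hw^2}{\beta}\to c_{\mathtt g},\qquad
\frac{\alpha h^2w^2}{4b}=O(1),\qquad
\kappa\,\frac{\alpha h^2w^2}{4b}\to c_{\mathtt{mb}},
\end{equation}
which are read off from the exponents.

\subsection{Freezing the score and fixing the data}\label{sec:data}

Write $g=g_{\tstar}$, and define the \emph{frozen score} $v=g\,\ind{\norm g\le\alpha^{1/8}}$.

\begin{lemma}\label{lem:freeze}
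For every $R>0$,
\begin{equation}\label{eq:D1}
\sup_{\theta\in\ball(R)}P_n\norm{g_\theta-v}^2\pto0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\EE\norm{g(X_1)}^2=\tr\Is<\infty$, we have $\EE P_n\norm{g-v}^2\to0$.
It therefore suffices to prove \eqref{eq:D1} with $g$ in place of $v$.
For $\norm{\theta-\tstar}\le\delta$, the parallelogram law gives
\[
\norm{g_\theta-g}^2\le2\norm{g_\theta}^2-2\norm g^2+\omega_\delta,
\qquad\text{where}\quad
\omega_\delta=\sup_{\norm{\theta'-\tstar}\le\delta}\big\{4\norm g^2-\norm{g_{\theta'}+g}^2\big\}.
\]
Note that $0\le\omega_\delta\le4\norm g^2$.
By continuity of the score in $\theta$, the function $\omega_\delta$ is measurable and tends to zero pointwise as $\delta\to0$.
With probability tending to one, $\ball(R)$ lies within distance $\delta$ of $\tstar$, and then
\[
\sup_{\theta\in\ball(R)}P_n\norm{g_\theta-g}^2\le2\sup_{\theta\in\ball(R)}\tr\In(\theta)-2P_n\norm g^2+P_n\omega_\delta .
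\]
By Assumption~\ref{ass:I} and the law of large numbers, the right side tends to $\EE\,\omega_\delta(X_1)$ in probability.
This limit vanishes as $\delta\to0$, by dominated convergence.
\end{proof}

By \eqref{eq:centre}, $P_ng_{\mle}$ equals $-\nabla r(\mle)/n$ or $0$, so it tends to zero in probability.
Also $P_ng_{\mle}^{\otimes2}\pto\Is$.
Taking $\theta=\mle$ in \eqref{eq:D1} and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:D2}
P_nv^{\otimes2}-(P_nv)^{\otimes2}\pto\Is .
\end{equation}
Next, the fundamental theorem of calculus gives
\[
\frac wn\nabla\pot(\mle+x/w)=\frac wn\nabla\pot(\mle)+\frac wn\big\{\nabla r(\mle+x/w)-\nabla r(\mle)\big\}-\int_0^1\Jn(\mle+sx/w)\,x\,\mathrm ds .
\]
By \eqref{eq:centre}, the first term on the right is either $0$, or $n^{\pw-1}\nabla r(\mle)$ with $\pw<1$.
The second has norm at most $L_0\norm x/n$.
Hence Assumption~\ref{ass:J} yields
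\begin{equation}\label{eq:D3}
\sup_{\norm x\le R}\Big\lVert\frac wn\nabla\pot(\mle+x/w)+\Js x\Big\rVert\pto0 .
\end{equation}

By a diagonal argument, every subsequence has a further subsequence along which, almost surely, \eqref{eq:D1}--\eqref{eq:D3} hold as ordinary limits for all integers $R$ and the conditional law of $\loc_0$ converges to the law of $\vartheta_0$.
By the subsequence criterion for convergence in probability, it suffices to prove that $\loc\distto\vartheta$ along such a subsequence, for each data sequence with these properties.
\emph{From now on the data are fixed in this way}, and $\PP$ and $\EE$ refer only to the randomness of the algorithm.

\subsection{Convergence of the linearized algorithm}\label{sec:walk}

In the coordinates $x_k=w(\theta_k-\mle)$, the update \eqref{eq:update} reads $x_{k+1}=x_k+\Delta_k(x_k)$, where
\begin{equation}\label{eq:split}
\Delta_k(x)=-\frac{Bx}{2\alpha}+\zeta_k+\frac{\rho(x)}\alpha+\varepsilon_k(x)
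\end{equation}
and
\begin{gather*}
\zeta_k=\frac{hw}2\Gamma D_kv+w\sqrt{\frac{h\Lambda}\beta}\,\xi_k,\\
\rho(x)=\frac{\alpha hw}{2n}\Gamma\nabla\pot(\mle+x/w)+\frac{Bx}2,\qquad
\varepsilon_k(x)=\frac{hw}2\Gamma D_k\big(g_{\mle+x/w}-v\big).
\end{gather*}
The $\zeta_k$ are i.i.d., centred and independent of $x_0$.
By \eqref{eq:batch} with $K=\alpha^{1/8}$, \eqref{eq:tuning} and \eqref{eq:D2},
\begin{equation}\label{eq:zeta}
\alpha\Cov(\zeta_0)\to A,\qquad
\alpha\,\EE\norm{\zeta_0}^4=O\bigg(\alpha^{3/2}\Big(\frac{h^2w^2}b\Big)^2+\alpha\Big(\frac{hw^2}\beta\Big)^2\bigg)=O(\alpha^{-1/2}).
\end{equation}
So Proposition~\ref{prop:donsker} applies to $S_t=\sum_{k<\floor{\alpha t}}\zeta_k$, and the continuous mapping theorem gives
\begin{equation}\label{eq:Y}
Y^{(n)}:=\Phi(x_0+S)\distto\Phi(\vartheta_0+\sqrt A\,W)=\vartheta .
\end{equation}

\subsection{Convergence of the remainder term}\label{sec:remainder}

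Fix $T,R>0$.
By \eqref{eq:tuning} together with \eqref{eq:D3} for $\rho$, and with \eqref{eq:batch} and \eqref{eq:D1} for $\varepsilon_k$,
\begin{equation}\label{eq:small}
\bar\rho:=\sup_{\norm x\le R}\norm{\rho(x)}\to0,\qquad
\bar\varepsilon^{\,2}:=\sup_{\norm x\le R}\alpha\,\EE\norm{\varepsilon_0(x)}^2\to0 .
\end{equation}
Summing \eqref{eq:split} gives $\loc_t=x_0+S_t+\err_t-\frac12\int_0^tB\loc_s\,\mathrm ds$, where
\[
\err_t=\frac1\alpha\sum_{k<\floor{\alpha t}}\rho(x_k)+\sum_{k<\floor{\alpha t}}\varepsilon_k(x_k)+\frac{\alpha t-\floor{\alpha t}}{2\alpha}B\loc_t .
\]
In other words, $\loc=Y^{(n)}+\Phi(\err)$.

Let $\tau=\alpha^{-1}\inf\{k:\norm{x_k}>R\}$.
Each $\varepsilon_k(x)$ is centred and the batch $I_k$ is independent of the past, so the second sum in $\err$, stopped at $\tau$, is a martingale.
Its second moment at time $T$ is at most $T\bar\varepsilon^{\,2}$.
The last term of $\err_t$ has norm at most $\norm BR/(2\alpha)$ for $t<\tau$, and is zero at $t=\tau$.
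Doob's inequality therefore gives
\[
\EE\norm{\err}_{T\wedge\tau}\le T\bar\rho+2\sqrt T\,\bar\varepsilon+\frac{\norm BR}{2\alpha}\to0 .
\]
By \eqref{eq:Phi}, $\norm{\loc-Y^{(n)}}_{T\wedge\tau}\to0$ in probability.

Let $0<\eta<1$.
If $\norm{\loc-Y^{(n)}}_{T\wedge\tau}\le\eta$ and $\norm{Y^{(n)}}_T<R-1$, then $\norm{\loc}_{T\wedge\tau}<R$, which forces $\tau>T$.
Hence, by \eqref{eq:Y},
\begin{equation}\label{eq:final}
\limsup_n\PP\big(\norm{\loc-Y^{(n)}}_T>\eta\big)\le\limsup_n\PP\big(\norm{Y^{(n)}}_T\ge R-1\big)\le\PP\big(\norm\vartheta_T\ge R-1\big).
\end{equation}
Letting $R\to\infty$ shows that $\norm{\loc-Y^{(n)}}_T\to0$ in probability for every $T$.
With \eqref{eq:Y}, Slutsky's lemma gives $\loc\distto\vartheta$.
This proves Part~1, and with it Theorem~\ref{thm:main}. \qed

\subsection{Convergence of the transition operators}\label{sec:operators}

We now deduce Part~2, which is not needed for Theorem~\ref{thm:main}.
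Since $p\ph>1$, Markov's inequality gives
\[
\PP\Big(h\max_{i\le n}L(X_i)>\eta\Big)\le n(h/\eta)^p\,\EE L(X_1)^p\to0\qquad\text{for every }\eta>0 .
\]
When fixing the subsequence and the data in Appendix~\ref{sec:data}, we may thus also require $h\max_{i\le n}L(X_i)\to0$.
The Lipschitz constant of $\Delta_k$ is at most $\frac h2\norm\Gamma\{L_0/n+\max_{i\le n}L(X_i)\}$, which tends to zero.
So for large $n$,
\begin{equation}\label{eq:nojump}
\norm{x_{k+1}}\ge\tfrac12\norm{x_k}-\norm{\Delta_k(0)},
\qquad\text{and}\qquad
\alpha\,\EE\norm{\Delta_k(0)}^2\le C
\end{equation}
for a constant $C$, by \eqref{eq:split}, \eqref{eq:zeta} and \eqref{eq:small}.

By compactness, it suffices to show that $\EE_{y_n}f(\loc_t)-\EE_{y_n}f(\vartheta_t)\to0$ along any subsequence on which $y_n\to y\in\RR^d$ or $\norm{y_n}\to\infty$.
Started at $y$, the limit process is $\vartheta_s=e^{-sB/2}y+Z_s$ with $Z=\Phi(\sqrt A\,W)$.
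Hence $y\mapsto\EE_yf(\vartheta_t)$ is continuous and vanishes at infinity.
The case $y_n\to y$ now follows from Appendices~\ref{sec:walk} and~\ref{sec:remainder} with $x_0=y_n$.

If $\norm{y_n}\to\infty$, it is enough to show that $\PP_{y_n}(\norm{\loc_t}\le R)\to0$ for each $R$.
Let $M>R$, and take $n$ so large that \eqref{eq:nojump} holds and $\norm{y_n}>4M$.
Outside an event of probability at most $Ct/M^2$, we have $\norm{\Delta_k(0)}\le M$ for all $k<\floor{\alpha t}$.
In that case, if the chain enters the ball of radius $4M$ by time $t$, its first point there has norm at least $M$.
The strong Markov property gives
\[
\PP_{y_n}\big(\norm{\loc_t}\le R\big)\le\frac{Ct}{M^2}+\sup_{M\le\norm y\le4M}\PP_y\Big(\inf_{s\le t}\norm{\loc_s}\le R\Big).
\]
Near-maximizers in this supremum have convergent subsequences, along which the paths converge as above.
By the portmanteau theorem and the bound $\norm{e^{-sB/2}y}\ge e^{-t\norm B/2}\norm y$ for $s\le t$,
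\[
\limsup_n\PP_{y_n}\big(\norm{\loc_t}\le R\big)\le\frac{Ct}{M^2}+\PP\big(\norm Z_t\ge e^{-t\norm B/2}M-R\big).
\]
Letting $M\to\infty$ completes the proof. \qed

\section{Further extensions}\label{sec:extensions}

\paragraph{Constrained parameter spaces.}
\citet{negrea2022} also consider a parameter space $\Theta\subsetneq\RR^d$ with $\tstar$ in its interior.
Their boundary rule leaves a step of \eqref{eq:update} unchanged whenever the segment it traverses lies in $\Theta$.
Part~1 of Theorem~\ref{thm:full} holds for every such rule.
Indeed, Appendix~\ref{sec:data} involves only a neighbourhood of $\tstar$, and we may choose the subsequence so that $\mle\to\tstar$, whence $\ball(R)\subset\Theta$ for large $n$.
The unconstrained recursion is then defined up to time $\tau$.
On the event $\{\tau>T\}$ it agrees with the constrained one on $[0,T]$, because $\ball(R)$ is convex.
So \eqref{eq:final} holds for the constrained chain.

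\paragraph{Unconditional initial laws.}
Suppose only that $\loc_0\distto\vartheta_0$ unconditionally.
For bounded continuous $F:\DD\to\RR$, put $u_n(y)=\EE_yF(\loc)$ and $u(y)=\EE_yF(\vartheta)$; the function $u$ is bounded and continuous.
For data along which \eqref{eq:D1}--\eqref{eq:D3} hold as ordinary limits, Appendices~\ref{sec:walk} and~\ref{sec:remainder} show that $u_n(y_n)\to u(y)$ whenever $y_n\to y$.
Thus $\sup_{\norm y\le R}|u_n(y)-u(y)|\pto0$ for every $R$.
Since $\loc_0$ is tight, taking expectations over the data as well gives
\[
\EE F(\loc)=\EE\,u_n(\loc_0)=\EE\,u(\loc_0)+o(1)\to\EE\,u(\vartheta_0)=\EE F(\vartheta).
\]

\end{document}
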